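# Optimal density level sets: short proofs and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delicado and Vieu (2015) showed that, for the distance in probability, the $J$ level sets that best represent a bivariate density have probability contents $(2j-1)/(2J)$. We prove this, including existence and uniqueness, by integrating one inequality: a maximum is at most the sum of the positive parts. As in their paper, a level set of every probability content is assumed to exist. Their theorem also gives a formula for the Lebesgue distance and compactly supported densities. We show that this formula fails for every such density and every $J$. It holds, by the same inequality, if the loss is averaged over areas and the density is positive almost everywhere on its support. We also give a direct proof of their consistency theorem for a single density, under weaker assumptions.

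*Keywords:* Density level sets, $k$-median problem, minimum distance estimation, quantization.

## 1. Introduction

Consider a probability density $f$ on $\mathbf R^2$, with associated probability measure $\mu_f$, and write $\lambda$ for Lebesgue measure. We assume throughout, for every density whose level sets are used, that each $\alpha\in\,]0,1[$ has a threshold $\gamma_\alpha$ such that

$$C_\alpha=C^f_\alpha=\{x: f(x)\ge\gamma_\alpha\}\qquad\text{satisfies}\qquad \mu_f(C_\alpha)=\alpha .$$

The thresholds are positive and decrease with $\alpha$, so the sets are nested. Each $C_\alpha$ is unique up to a Lebesgue null set.

A plot can display only a few of these sets (see Hyndman 1996, and Duong 2025 for current practice). Delicado and Vieu (2015), cited below as DV, asked which ones should be drawn. Their main optimality result, Theorem 1, gives an explicit answer for each of two distances between sets. Our purpose is to simplify its proof. All references to DV concern the accepted manuscript.

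For the distance in probability, DV observe that the question is the $J$-median problem for the uniform law on $[0,1]$. The answer to that problem is classical (Graf and Luschgy 2000). The two closest proofs known to us run as follows.

- DV introduce the boundaries between cells as additional variables, derive necessary conditions of the type used by Lloyd (1982), and solve the resulting recurrence. This route also needs the existence of an interior minimizer. Rosenblatt and Roychowdhury (2023) follow it for squared error.
- Fournier and Scarsini (2016, Lemma 5.8) cut the segment into $2J$ pieces, write the loss as half the sum of their squared lengths, and minimize over the simplex by majorization. This is the simplest earlier proof we know.

Our proof bounds the integrand and integrates once. It needs no subdivision into cells, no second optimization problem, no convexity and no separate existence argument. The saving over Fournier and Scarsini is modest, since their proof is already short. The underlying idea has precedents: the inequality is a continuous form, with a constant multiplier, of the Lagrangian bound for discrete location problems (Cornuéjols et al. 1977), and it is related to the ball packing argument in Graf and Luschgy (2000).

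The second assertion of DV's Theorem 1, about the Lebesgue distance, cannot be proved as stated because it is false. We disprove it and prove a repaired version. We know of no earlier correction.

Subsection 2.1 contains these results. Subsection 2.2 treats DV's Theorem 2, on consistency. Their Theorem 3, on ranks of distances among several densities, is not considered. Section 3 concludes, and the proofs are collected in Appendix A. They use no result from the works cited.

## 2. Optimal level sets for one density

### 2.1. The criterion based on distances between sets

Put $d_f(A,B)=\mu_f(A\Delta B)$ and $d_\lambda(A,B)=\lambda(A\Delta B)$. For a fixed $J\ge1$ and $d\in\{d_f,d_\lambda\}$, the problem posed by DV is

$$\min_{0<\alpha_1<\dots<\alpha_J<1}\ \int_0^1\min_j d(C_u,C_{\alpha_j})\,du. \tag{2.1}$$

Here the level sets are averaged uniformly in their probability content. When $L=\lambda\{f>0\}$ is finite, they can also be averaged uniformly in their area. Each $s\in\,]0,1[$ then determines a unique $u(s)$ with $\lambda(C_{u(s)})=sL$ (Lemma 5), and the corresponding problem is

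$$\min_{0<\alpha_1<\dots<\alpha_J<1}\ \int_0^1\min_j d_\lambda(C_{u(s)},C_{\alpha_j})\,ds. \tag{2.2}$$

**Theorem 1.**

*(a) For $d=d_f$, problem (2.1) has minimum value $1/(4J)$, and its unique solution is*

$$\alpha_j=\frac{2j-1}{2J},\qquad j=1,\dots,J.$$

*(b) If $L<\infty$, problem (2.2) has minimum value $L/(4J)$, and its unique solution is determined by*

$$\frac{\lambda(C_{\alpha_j})}{L}=\frac{2j-1}{2J},\qquad j=1,\dots,J.$$

Part (a) is the first assertion of DV's Theorem 1. Their second assertion is that, if $f$ has compact support $C_1$, the solution of (2.1) for $d=d_\lambda$ satisfies

$$\frac{\lambda(C_{\alpha_j})}{\lambda(C_1)}=\frac{2j-1}{2J},\qquad j=1,\dots,J. \tag{2.3}$$

If $f>0$ almost everywhere on $C_1$, then $L=\lambda(C_1)$, so (2.3) solves problem (2.2). The following example shows that it does not solve (2.1).

Take $J=1$ and $f(x)=\frac2\pi(1-\|x\|^2)$ on the unit disc. The level set of area $\pi s$ has probability content $2s-s^2$. Its loss in (2.1) is therefore

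$$\pi\int_0^1|t-s|\,2(1-t)\,dt=\pi\Big(\frac13-s+2s^2-\frac23s^3\Big).$$

Formula (2.3) selects $s=1/2$, with loss $\pi/4\approx0.785$. The choice $s=1-1/\sqrt2$, which has content $1/2$, gives the smaller loss $\pi(2-\sqrt2)/3\approx0.613$.

The failure is general, and always in the same direction.

**Proposition 2.** *If $L<\infty$, problem (2.1) with $d=d_\lambda$ has a solution, and every solution satisfies*

$$\frac{\lambda(C_{\alpha_j})}{L}<\frac{2j-1}{2J}\le\alpha_j,\qquad j=1,\dots,J.$$

*The second inequality is an equality if and only if $J=1$.*

Since $L\le\lambda(C_1)$, equation (2.3) fails for every $j$, every $J$ and every compactly supported $f$ in our setting. The argument in DV replaces $f$ by another distribution having the same family of level sets. That replacement preserves $d_\lambda$. However, it changes the probability contents of the sets, and with them the weight $du$ in (2.1).

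### 2.2. The criterion based on distances between densities

Now let $f$ and the random densities $f_n$ have a common compact support $C_1$. Let $\Theta$ be the set of vectors $\theta=(\alpha_1,\dots,\alpha_J)$ with $0\le\alpha_1\le\dots\le\alpha_J\le1$. For a density $h$ with support $C_1$, set $\alpha_0=0$, $\alpha_{J+1}=1$, $C^h_0=\emptyset$ and $C^h_1=C_1$. DV associate with $\theta$ the piecewise uniform density

$$g_{h,\theta}=\sum_{j=0}^J(\alpha_{j+1}-\alpha_j)\,\frac{I_{B_j}}{\lambda(B_j)},\qquad B_j=C^h_{\alpha_{j+1}}\setminus C^h_{\alpha_j}, \tag{2.4}$$

where terms of weight zero are omitted. Given a metric $D$ on densities, write

$$M(\theta)=D(f,g_{f,\theta}),\qquad M_n(\theta)=D(f_n,g_{f_n,\theta}).$$

We use the following assumptions.

- **H1.** $D(f_n,f)\to0$ almost surely.
- **H2.** $\sup_{\theta\in\Theta}D(g_{f_n,\theta},g_{f,\theta})\to0$ almost surely.
- **H3.** $M$ has a minimizer $\theta^*$, and $M(\theta_k)\to M(\theta^*)$ implies $\theta_k\to\theta^*$.

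**Theorem 3.** *Assume H1–H3. If $\hat\theta_n$ minimizes $M_n$ over $\Theta$, or over a subset containing $\theta^*$, then $\hat\theta_n\to\theta^*$ almost surely.*

The case $J=1$ contains DV's Theorem 2. Their Ass.1 and Ass.4 give H1 and H2, and their Ass.2 and Ass.3 give H3. Moreover $g_{f,0}=g_{f,1}$, so $M(0)=M(1)$ and H3 forces $0<\theta^*<1$. Their minimization over $]0,1[$ is thus covered.

The weakening of Ass.3 matters. That assumption requires the implication in H3 at every point of $[0,1]$, which is impossible because $M(0)=M(1)$. For the $L_1$ distance, our assumptions reduce further.

**Proposition 4.** *Let $D$ be the $L_1$ distance, and let $f>0$ almost everywhere on $C_1$. Then H1 implies H2, and H3 holds whenever $M$ has a unique minimizer.*

For the density on the disc considered above and $J=1$, the level set of area $\pi s$ gives $M=(s^2+(1-s)^2)/2$. The unique minimizer is $s=1/2$, that is, $\theta^*=3/4$, so H3 holds.

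Proposition 4 supplies the uniformity in the level that DV leave as an assumption. For convergence at a fixed level, with rates for kernel estimators, see Baíllo (2003) and Cadre (2006).

## 3. Conclusions

The rule $(2j-1)/(2J)$ follows from one pointwise inequality whenever the same measure is used to compare the level sets and to average over them. It gives probability contents in (2.1) with $d_f$, and area fractions in (2.2). Problem (2.1) with $d_\lambda$ mixes the two measures, and there the rule gives the bounds of Proposition 2. For the criterion based on a metric between densities, consistency under H1–H3 needs only the triangle inequality.

## Appendix A. Proofs

### Proofs for Subsection 2.1

**Proof of Theorem 1(a).** The level sets are nested, so $d_f(C_u,C_\alpha)=|u-\alpha|$. Let $Q$ be the integral in (2.1), and put $r=1/(2J)$. A maximum is at most the sum of the positive parts, and a triangle of base $2r$ and height $r$ has area $r^2$. Hence

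$$r-Q=\int_0^1\max_j\big(r-|u-\alpha_j|\big)\,du\ \le\ \sum_{j=1}^J\int_{\mathbf R}\big(r-|u-\alpha_j|\big)_+\,du=Jr^2=\frac r2 .$$

Thus $Q\ge r/2=1/(4J)$.

The inequality is strict if one of the bases $]\alpha_j-r,\alpha_j+r[$ extends outside $[0,1]$, or if two of them overlap. The only way to place $J$ disjoint open intervals of length $1/J$ in $[0,1]$ is end to end, which means $\alpha_j=(2j-1)/(2J)$. For that choice the triangles vanish outside $[0,1]$, and at each $u\in[0,1]$ the maximum is nonnegative with at most one positive term. So equality holds. ∎

The statements about $d_\lambda$ use the following properties of the area of a level set.

**Lemma 5.** *Suppose $L<\infty$. Put $V(0)=0$, $V(1)=L$, and $V(u)=\lambda(C_u)$ for $0<u<1$. Then $V$ is continuous, strictly increasing and strictly convex on $[0,1]$.*

**Proof.** In this proof, take $\emptyset$ and $\{f>0\}$ as the sets of content $0$ and $1$. The difference of two level sets with different contents has positive probability, hence positive area. So $V$ is strictly increasing.

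Let $0\le a<b<c\le1$. Since $f\ge\gamma_b$ on $C_b$ and $f<\gamma_b$ outside it,

$$\frac{V(b)-V(a)}{b-a}\le\frac1{\gamma_b}<\frac{V(c)-V(b)}{c-b}.$$

This is strict convexity. Because the thresholds decrease, the first inequality also makes $V$ Lipschitz on $[0,b]$ for each $b<1$. Finally, $\bigcup_{u<1}C_u$ is a subset of $\{f>0\}$ of probability one, so its area is $L$. This gives continuity at $1$. ∎

**Proof of Theorem 1(b).** By Lemma 5, $V/L$ is an increasing bijection of $]0,1[$ onto itself. In the variables $s_j=V(\alpha_j)/L$, the integral in (2.2) equals $L\int_0^1\min_j|s-s_j|\,ds$. This was minimized in part (a). ∎

**Proof of Proposition 2.** The loss is

$$Q(\alpha_1,\dots,\alpha_J)=\int_0^1\min_j|V(u)-V(\alpha_j)|\,du .$$

It is continuous and symmetric on $[0,1]^J$, so it has a minimizer there with $\alpha_1\le\dots\le\alpha_J$. Fix any such minimizer. Its entries are distinct, since moving a repeated entry to an unused point would lower $Q$.

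Put $\beta_0=0$ and $\beta_J=1$. For $1\le j<J$, define $\beta_j\in\,]\alpha_j,\alpha_{j+1}[$ by $2V(\beta_j)=V(\alpha_j)+V(\alpha_{j+1})$. Then

$$Q=\sum_{j=1}^J\int_{\beta_{j-1}}^{\beta_j}|V(u)-V(\alpha_j)|\,du .$$

We first verify the usual median condition (compare Xu and Berger 2019, Corollary 4.4). Write $[\beta_{j-1},\beta_j]=[m-\ell,m+\ell]$. For $a\in[0,1]$ and $0<t<\ell$,

$$|V(m-t)-V(a)|+|V(m+t)-V(a)|\ge V(m+t)-V(m-t),$$

with equality exactly when $|a-m|\le t$. Integrating in $t$ shows that $a=m$ is the only minimizer of $\int_{m-\ell}^{m+\ell}|V(u)-V(a)|\,du$. Hence $\alpha_j=m$, since otherwise replacing $\alpha_j$ by $m$ would lower $Q$. In particular $0<\alpha_1<\dots<\alpha_J<1$. So (2.1) has solutions, and they are exactly the minimizers under consideration.

The points $\beta_0<\alpha_1<\beta_1<\dots<\alpha_J<\beta_J$ cut $[0,1]$ into $2J$ intervals. Let $p_k$ be the length of the $k$th interval and $q_k$ the increment of $V$ on it. We have $p_k=p_{k+1}$ for odd $k$, and $q_k=q_{k+1}$ for even $k<2J$. The slopes $q_k/p_k$ increase strictly by Lemma 5. Therefore

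$$p_1=p_2>p_3=p_4>\cdots,\qquad q_1<q_2=q_3<q_4=\cdots .$$

The sequence $(q_k)$ is nondecreasing and nonconstant, with sum $L$. Its first $2j-1$ terms thus have mean below $L/(2J)$, and they add up to $\lambda(C_{\alpha_j})$.

The sequence $(p_k)$ is nonincreasing, with sum $1$. Its first $2j-1$ terms thus have mean at least $1/(2J)$, and they add up to $\alpha_j$. Equality holds exactly when $(p_k)$ is constant, that is, when $J=1$. ∎

### Proofs for Subsection 2.2

DV prove their Theorem 2 by introducing an auxiliary estimator and invoking theorems of Parr and Schucany (1982) and Cao et al. (1995). The standard comparison for M-estimators (as in van der Vaart 1998, Theorem 5.7) avoids both steps, and we give it in full.

**Proof of Theorem 3.** By the triangle inequality,

$$\sup_\theta|M_n(\theta)-M(\theta)|\le e_n:=D(f_n,f)+\sup_\theta D(g_{f_n,\theta},g_{f,\theta}).$$

Consequently

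$$M(\theta^*)\le M(\hat\theta_n)\le M_n(\hat\theta_n)+e_n\le M_n(\theta^*)+e_n\le M(\theta^*)+2e_n .$$

By H1 and H2, $e_n\to0$ almost surely. On that event, H3 gives $\hat\theta_n\to\theta^*$. ∎

**Proof of Proposition 4.** All sets are taken inside $C_1$. We have $\lambda\{f=t\}=0$ for every $t\in[0,\infty]$. This is assumed for $t=0$ and clear for $t=\infty$. For other $t$, a flat part would leave the contents strictly between $\mu_f\{f>t\}$ and $\mu_f\{f\ge t\}$ without a level set.

Let $h_n$ be densities with support $C_1$ that converge to $f$ in $L_1$, and let $a_n\to a$ in $[0,1]$. We claim that

$$\lambda\big(C^{h_n}_{a_n}\,\Delta\,C^f_a\big)\to0. \tag{A.1}$$

Write $A_n=C^{h_n}_{a_n}=\{h_n\ge t_n\}$ with $t_n\in[0,\infty]$. Every subsequence has a further subsequence along which $h_n\to f$ almost everywhere and $t_n\to t\in[0,\infty]$. Put $A=\{f\ge t\}$. Since $\lambda\{f=t\}=0$, we get $I_{A_n}\to I_A$ almost everywhere along it.

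Dominated convergence now gives $\lambda(A_n\Delta A)\to0$ and $\mu_f(A_n)\to\mu_f(A)$. Also $|\mu_f(A_n)-a_n|\le\|h_n-f\|_1$, so $\mu_f(A)=a$. The sets $A$ and $C^f_a$ are nested and equally probable, and $f>0$ almost everywhere. They therefore differ by a Lebesgue null set, which proves (A.1).

Next let $\theta_n\to\theta$ in $\Theta$, and consider the terms of $g_{h_n,\theta_n}$ in (2.4). A term whose weight tends to zero tends to zero in $L_1$. For any other term, the limiting set $B_j$ has positive area, and (A.1) gives $L_1$ convergence to the corresponding term of $g_{f,\theta}$. Thus

$$\|g_{h_n,\theta_n}-g_{f,\theta}\|_1\to0. \tag{A.2}$$

Taking $h_n=f$ shows that $M$ is continuous on the compact set $\Theta$. Every limit point of a minimizing sequence is then a minimizer, so uniqueness implies H3.

Finally, fix an outcome for which $\|f_n-f\|_1\to0$, and suppose the supremum in H2 does not tend to zero. Then, along a subsequence, there are $\theta_n\to\theta$ with $\|g_{f_n,\theta_n}-g_{f,\theta_n}\|_1$ bounded away from zero. By (A.2) both densities converge to $g_{f,\theta}$, a contradiction. ∎

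## References

Baíllo, A., 2003. Total error in a plug-in estimator of level sets. Statistics & Probability Letters 65 (4), 411–417.

Cadre, B., 2006. Kernel estimation of density level sets. Journal of Multivariate Analysis 97 (4), 999–1023.

Cao, R., Cuevas, A., Fraiman, R., 1995. Minimum distance density-based estimation. Computational Statistics & Data Analysis 20 (6), 611–631.

Cornuéjols, G., Fisher, M. L., Nemhauser, G. L., 1977. Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms. Management Science 23 (8), 789–810.

Delicado, P., Vieu, P., 2015. Optimal level sets for bivariate density representation. Journal of Multivariate Analysis, accepted manuscript, doi:10.1016/j.jmva.2015.04.005.

Duong, T., 2025. Interpretable contour level selection for heat maps for gridded data. arXiv:2505.16788.

Fournier, G., Scarsini, M., 2016. Location games on networks: Existence and efficiency of equilibria. arXiv:1601.07414.

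Graf, S., Luschgy, H., 2000. Foundations of Quantization for Probability Distributions. Lecture Notes in Mathematics 1730. Springer, Berlin.

Hyndman, R. J., 1996. Computing and graphing highest density regions. The American Statistician 50 (2), 120–126.

Lloyd, S. P., 1982. Least squares quantization in PCM. IEEE Transactions on Information Theory 28 (2), 129–137.

Parr, W., Schucany, W., 1982. Minimum distance estimation and components of goodness-of-fit statistics. Journal of the Royal Statistical Society, Series B 44, 178–189.

Rosenblatt, J., Roychowdhury, M. K., 2023. Uniform distributions on curves and quantization. Communications of the Korean Mathematical Society 38 (2), 431–450.

van der Vaart, A. W., 1998. Asymptotic Statistics. Cambridge University Press, Cambridge.

Xu, C., Berger, A., 2019. Best finite constrained approximations of one-dimensional probabilities. arXiv:1704.07871.
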